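# ON THE DIVERGENCE OF ORTHOGONAL POLYNOMIAL SERIES IN DISTRIBUTION-FREE IDENTIFICATION OF HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carleson's theorem is shown to fail for general orthogonal polynomials. For a singular continuous law on $[-1,1]$, the expansion of a continuous function diverges at almost every point with respect to that law. Its coefficients can be square summable with any prescribed weight of order $o((\log k/\log\log k)^2)$, so the exponent 2 in the Menshov–Rademacher theorem is optimal for orthogonal polynomials. Fejér means and lacunary partial sums also fail for suitable laws. For every regular schedule of orders, least squares polynomial identification of a Hammerstein system is pointwise inconsistent for some singular input law. The same holds for the series estimate with its order chosen from the data within a prescribed growing range.

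**Keywords:** Hammerstein system identification, orthogonal polynomials, almost everywhere divergence, Weyl multipliers

## 1. INTRODUCTION

A nonparametric identification algorithm should recover a nonlinear characteristic at almost every value taken by the input, whatever the input law is. Kernel regression estimates have this distribution-free property (Devroye, 1981), (Greblicki, Krzyżak and Pawlak, 1984). Polynomial models need far less storage and have been used for Hammerstein systems since Narendra and Gallman (1966). Krzyżak, Sąsiadek and Kégl (2005) let the length of a Hermite series grow with the sample size and state convergence at almost every point for inputs with a square integrable density. They leave data-dependent selection of the length for later work. It is natural to ask whether series adapted to the input law make the density assumption unnecessary.

The underlying question is classical. Let $p_0,p_1,\dots$ be the orthonormal polynomials of a probability measure $\mu$. Does $\sum c_kp_k$ converge $\mu$-almost everywhere whenever $\sum c_k^2<\infty$?

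For Chebyshev polynomials this is the theorem of Carleson (1966). It extends to Hermite and Laguerre series (Muckenhoupt, 1970) and to Legendre series (Pollard, 1972). Under Szegő's condition, Fejér means converge almost everywhere with respect to Lebesgue measure (Freud, 1971), (Máté and Nevai, 1980). Recent work on the pointwise problem is described by Bessonov and Nicolau (2026).

For an arbitrary measure one has the theorem of Rademacher (1922) and Menshov (1923), valid for every orthonormal system: the series converges almost everywhere if

$$\sum_{k\ge2} c_k^2\log^2 k<\infty. \tag{1}$$

Menshov showed that (1) is sharp for general systems. Divergent examples can be built from polynomials if their degrees are left free (Leindler, 1960). Sharp lower bounds for maximal partial sums are known for rearranged trigonometric and Walsh systems (Karagulyan, 2020), (Lewko, 2026). These constructions choose the functions or their order, whereas orthogonal polynomials are completely determined by the measure. We know of no earlier example of a square summable series of such polynomials that diverges almost everywhere.

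In this paper we answer the question negatively. The function is continuous, the measure is singular and supported on all of $[-1,1]$, and condition (1) is missed by little more than a factor $(\log\log k)^2$. We then show that the failure persists for smoothed partial sums and for two identification algorithms. The proofs rest on a finite construction in which each factor of a tensor product nearly reflects the value of a partial sum. Alternating reflections about two different points produce a large translation.

## 2. HAMMERSTEIN SYSTEM

The input $X_t$ is a sequence of independent random variables with common law $\mu$ on $I=[-1,1]$. The system is

$$W_t=\phi(X_t)+\xi_t,\qquad Y_t=\sum_{i\ge0}g_iW_{t-i}, \tag{2}$$

where $\phi$ is continuous, $\sum|g_i|<\infty$ and $g_0\ne0$. The noise $\xi_t$ is i.i.d., centered, of finite variance and independent of the input. The regression function is

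$$m(x)=E\{Y_t\mid X_t=x\}=g_0\phi(x)+\beta$$

for a constant $\beta$, so estimating $m$ recovers $\phi$ up to an affine transformation.

We write $c_k(f)=\int fp_k\,d\mu$ and $S_Nf=\sum_{k\le N}c_k(f)p_k$. Partial sums for another measure $\nu$ are denoted by $S_N^\nu$. Put $Z_t=Y_t-m(X_t)$ and $\hat c_k=n^{-1}\sum_{t=1}^nY_tp_k(X_t)$.

**Lemma 1.** There is a constant $C$, independent of $k$ and $n$, such that

$$E\Big(\frac1n\sum_{t=1}^nZ_tp_k(X_t)\Big)^2\le \frac Cn,\qquad E(\hat c_k-c_k(m))^2\le\frac Cn .$$

*Proof.* For $s<t$, the variable $X_t$ is independent of $(X_s,Z_s,Z_t)$. For $k\ge1$ the terms of the first sum are therefore centered and uncorrelated, with variance $EZ_0^2$. For $k=0$ apply Minkowski's inequality to

$$Z_t=\sum_{i\ge1}g_i(\phi(X_{t-i})-E\phi(X_0))+\sum_{i\ge0}g_i\xi_{t-i}.$$

The second bound follows because $m$ is bounded. ∎

## 3. IDENTIFICATION ALGORITHMS AND DIVERGENCE

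Call $(\mu,\phi)$ a *singular pair* if $\mu$ is a singular probability measure without atoms, its support is $I$, and $\phi$ is continuous on $I$. The first result concerns the expansion itself.

**Theorem 1.** Let $w(k)\ge0$ and $w(k)=o((\log k/\log\log k)^2)$. There is a singular pair such that

$$\sum_k w(k)c_k(\phi)^2<\infty\qquad\text{and}\qquad\sup_N|S_N\phi(x)|=\infty\quad\text{for }\mu\text{-almost all }x.$$

*Remark 1.* Combined with (1), this shows that $\sum c_k^2\log^ak<\infty$ implies almost everywhere convergence for all systems of orthonormal polynomials if and only if $a\ge2$.

We say that an estimate $m_n$ *blows up* if for $\mu$-almost every $x$ there is a nonrandom sequence $n_j\to\infty$ such that $|m_{n_j}(x)|\to\infty$ almost surely. At almost every point this excludes both almost sure convergence and convergence in probability.

The first algorithm requires no knowledge of $\mu$. Let $m_n$ minimize $\sum_{t=1}^n(Y_t-P(X_t))^2$ over polynomials $P$ of degree at most $N(n)$. We call the schedule of orders *regular* if

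$$N(n)\to\infty,\qquad \frac{N(n+1)}{N(n)}\to1,\qquad \frac{N(n)\log N(n)}{n}\to0. \tag{3}$$

Logarithmic schedules and powers $n^a$ with $0<a<1$ are regular. Let $\omega$ be the arcsine law, $d\omega=\pi^{-1}(1-x^2)^{-1/2}dx$.

**Theorem 2.** Assume (3). Let $\psi\ge1$ be a function on $(0,1]$ with $\psi(t)\to\infty$ as $t\to0$. There is a singular pair such that

$$\mu(J)\le10\,\omega(J)\,\psi(\omega(J))\quad\text{for every interval }J\subset I\text{ of positive length}, \tag{4}$$

the sums $S_N\phi$ are unbounded $\mu$-almost everywhere, and $m_n$ blows up for every system (2) with this input law and nonlinearity.

*Remark 2.* If $\psi$ were bounded, (4) would say that $\mu$ has a bounded density with respect to $\omega$. Here $\psi$ may grow arbitrarily slowly. In particular, $\mu$ can have Hausdorff dimension one.

The second algorithm applies when $\mu$ is known. It is the weighted series estimate

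$$\tilde m_n(x)=\sum_k\lambda_{n,k}\hat c_kp_k(x).$$

Fix nonnegative integers $K_n$ and numbers $\varepsilon_{n,k}\ge0$ such that $\varepsilon_{n,k}\to0$ as $n\to\infty$ for each $k$. We consider all weights satisfying

$$|\lambda_{n,k}|\le1,\qquad|1-\lambda_{n,k}|\le\varepsilon_{n,k},\qquad\lambda_{n,k}=0\ \text{ for }k>K_n. \tag{5}$$

**Theorem 3.** There is a singular pair, depending only on $(K_n)$ and $(\varepsilon_{n,k})$, with the following properties.

(a) For all nonrandom weights satisfying (5),

$$\sup_n\Big|\sum_k\lambda_{n,k}c_k(\phi)p_k(x)\Big|=\infty\quad\text{for }\mu\text{-almost all }x.$$

(b) If $K_n/n\to0$, then $\tilde m_n$ blows up for every system (2) with this input law and nonlinearity, and for all weights satisfying (5). The weights may depend on the data, but not on $x$.

*Remark 3.* Part (a) covers Fejér means and every prescribed subsequence of partial sums, however sparse. Part (b) covers cross-validation, the bootstrap and any other rule that selects one order from a prescribed range $[K_n',K_n]$ with $K_n'\to\infty$ and $K_n/n\to0$. By Lemma 1 and dominated convergence, all these estimates satisfy $E\int(\tilde m_n-m)^2d\mu\to0$.

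## 4. THE FINITE CONSTRUCTION

Let $\mathcal X$ be a set of $d$ elements. Call an ordered orthonormal basis $u_0,\dots,u_{d-1}$ of $\mathbb R^{\mathcal X}$ *polynomial* if there are distinct real nodes $x_i$ and nonzero numbers $v_i$, $i\in\mathcal X$, such that

$$\operatorname{span}(u_0,\dots,u_n)=\{(v_iP(x_i))_{i\in\mathcal X}:\deg P\le n\},\qquad n<d.$$

Call a basis *admissible* if it is a limit of polynomial bases. We repeatedly use the continuity of the Gram–Schmidt process on linearly independent sequences.

Part (a) of the next lemma is the duality studied by de Boor and Saff (1986). Part (b) uses a polynomial mapping, as in (Geronimo and Van Assche, 1988).

**Lemma 2.**

(a) An admissible basis taken in reverse order is admissible.

(b) If $(u'_n)$ and $(u_j)$ are admissible, so is $(u'_n\otimes u_j)$ in the lexicographic order of $(n,j)$.

(c) Let $v\in\mathbb R^M$ have nonzero entries, and let $e_i$ be the coordinate vectors. The Gram–Schmidt basis of $v,e_1,\dots,e_{M-1}$ is admissible.

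*Proof.* In (a) and (b) it suffices to treat polynomial bases.

(a) By the three-term recurrence, the matrix of $A=\operatorname{diag}(x_i)$ in the basis $(u_n)$ is tridiagonal with nonzero off-diagonal entries. Hence $u_{d-1},Au_{d-1},\dots,A^nu_{d-1}$ span the same space as $u_{d-1},\dots,u_{d-1-n}$. For $n=d-1$ this is the whole space, so $u_{d-1}$ has no zero entry and can serve as $v$.

(b) Let the two bases have data $(y_l,v'_l)$ and $(x_i,v_i)$, and let $T(x)=\prod_i(x-x_i)$ have degree $d$. For small $\epsilon>0$ the equation $T(x)=\epsilon y_l$ has a real root $x_{l,i}$ near $x_i$. These roots are distinct. Take them as nodes, with multipliers $v'_lv_i$. The polynomial $(T/\epsilon)^nx^j$, $0\le j<d$, has degree $nd+j$, and its value at $x_{l,i}$ tends to $y_l^nx_i^j$. Gram–Schmidt applied to the limiting vectors $(v'_ly_l^n)\otimes(v_ix_i^j)$ gives $\pm u'_n\otimes u_j$.

(c) Take the nodes $x_i=\epsilon^i$. For $n\ge1$, the polynomial $x\prod_{1\le i<n}(x-\epsilon^i)$ has degree $n$ and vanishes at $x_1,\dots,x_{n-1}$. For $k>n$, the ratio of its values at $x_k$ and $x_n$ tends to zero. After normalization the corresponding vector tends to $e_n$. ∎

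From now on $L\ge10$ is an integer.

**Lemma 3.** There are a set $\mathcal X$ of $L^{6L}$ elements, an admissible basis $(u_j)$, a vector $F$ with positive entries and a subset $\mathcal G\subset\mathcal X$ such that $\sum_{i\in\mathcal G}F_i^2>(1-4/L)\|F\|^2$ and

$$F_i=1,\qquad\max_n\sum_{j\le n}\langle F,u_j\rangle u_j(i)>0.8L\qquad\text{for all }i\in\mathcal G. \tag{6}$$

*Proof.* Put $r=1-1/L$ and $M=L^3$. Define $v,f\in\mathbb R^M$ by

$$v_k=r^k,\quad f_k=1\quad(1\le k<M),\qquad v_M=\frac{r^M}{\sqrt{1-r^2}},\quad f_M=\frac{\sqrt{1-r^2}}{1-r}.$$

Then $f_M^2=2L-1$ and

$$\sum_{i\ge k}v_i^2=\frac{r^{2k}}{1-r^2},\qquad\sum_{i\ge k}f_iv_i=\frac{r^k}{1-r}.$$

Fix $k<M$. The projection of $f$ onto $\operatorname{span}(v,e_1,\dots,e_{k-1})$ has $k$-th coordinate

$$v_k\,\frac{\sum_{i\ge k}f_iv_i}{\sum_{i\ge k}v_i^2}=1+r.$$

This is a discrete form of the fact that Hardy's averaging operator doubles $x^{-1/2}$. Once $e_k$ is added to the span, the $k$-th coordinate of the projection becomes $1$.

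Expand $f$ in the basis of Lemma 2(c), evaluate at coordinate $k$, and mark the term produced by $e_k$. In the direct and reverse orders we obtain the following values.

| Order | Sum of earlier terms | Marked term | Sum of later terms |
|---|---|---|---|
| direct | $1+r$ | $-r$ | $0$ |
| reverse | $0$ | $-r$ | $1+r$ |

Take the lexicographic tensor product of $2L$ bases, alternately direct and reverse, beginning with a direct one. It is admissible by Lemma 2. Let $F=f^{\otimes2L}$, and let $\mathcal G$ consist of the points $(k_1,\dots,k_{2L})$ with all $k_\ell<M$. The share of $\|F\|^2$ outside $\mathcal G$ is at most $2Lf_M^2/\|f\|^2<4/L$.

At a point of $\mathcal G$, add all terms preceding the one that is marked in every factor. Group them by the first factor $\ell$ in which they are not marked. Each factor before $\ell$ contributes $-r$. Factor $\ell$ contributes $1+r$ if $\ell$ is odd and $0$ if $\ell$ is even. Each later factor is summed completely and contributes $1$. The total is

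$$(1+r)\sum_{i=0}^{L-1}r^{2i}=L(1-r^{2L})\ge L(1-e^{-2})>0.8L.\qquad∎$$

The next step splits every node in two. This turns $F$ into a function of constant modulus.

**Lemma 4.** There are a probability measure $\nu$ with $2L^{6L}$ atoms and a function $h$ with values $\pm1$ such that

$$\nu\{\max_{k\ge1}|S_k^\nu h|>0.8L\}>1-4/L. \tag{7}$$

*Proof.* The inequality in (6) is strict, so we may assume that the basis in Lemma 3 is polynomial, with data $(x_i,v_i)$. Put

$$d=L^{6L},\qquad a_i=\frac{F_i}{\|F\|},\qquad T(x)=\prod_i(x-x_i),\qquad \ell_i=\frac{v_i}{a_iT'(x_i)}.$$

Let $\nu$ give mass $a_i^2/2$ to each point $x_i+s\epsilon\ell_i$, $s=\pm1$, and let $h=s$ at that point.

Regard polynomials as functions of $(i,s)$. As $\epsilon\to0$, for $0\le j<d$,

$$x^j\to x_i^j,\qquad \epsilon^{-1}x^jT(x)\to s\,v_ix_i^j/a_i .$$

The two limiting families are orthogonal to each other, and $h$ is orthogonal to the first. The orthonormal polynomial of degree $d+j$ therefore tends to $\pm s\,u_j(i)/a_i$, and

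$$S^\nu_{d+n}h\ \to\ \frac{s}{F_i}\sum_{j\le n}\langle F,u_j\rangle u_j(i).$$

For small $\epsilon$, (7) follows from Lemma 3. ∎

*Remark 4.* Let $C_N$ be the least constant such that $\|\max_{k\le N}|S_kf|\|\le C_N\|f\|$ in $L_2(\mu)$ for all $\mu$ and $f$. Lemma 4 and the Menshov–Rademacher inequality give, for large $N$,

$$c\,\frac{\log N}{\log\log N}\le C_N\le C\log N .$$

We now move the coefficients of $h$ to prescribed degrees and replace the atoms by a density.

**Lemma 5.** Put $d=2L^{6L}$. Let $0=k_0<k_1<\dots<k_{d-1}$ be integers with odd consecutive differences, and let $V(k)\ge0$ be any sequence. There are a polynomial $\rho>0$ on $I$ for which $\nu=\rho\,\omega$ is a probability measure, a polynomial $h$, and an open set $O\subset(-1,1)$ such that:

(i) $|h|\le3$ on $I$ and $\int h\,d\nu=0$;

(ii) $\nu(O)>1-4/L$ and $\omega(O)<1/L$;

(iii) $\max_{1\le i<d}|S^\nu_{k_i}h|>L/2$ on $O$;

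(iv) the coefficients $b_k$ of $h$ with respect to $\nu$ satisfy $\sum_{k\notin\{k_i\}}V(k)b_k^2\le1$.

*Proof. Moving the coefficients.* Let $A$ be the $d\times d$ Jacobi matrix of the measure in Lemma 4. Denote its diagonal entries by $\beta_i$, and the entry joining $i-1$ and $i$ by $\alpha_i>0$. Define a symmetric tridiagonal matrix $A_\epsilon$, indexed by $0,\dots,k_{d-1}$, as follows.

- The diagonal entry at $k_i$ is $\epsilon^2\beta_i$. All other diagonal entries vanish.
- If $k_i-k_{i-1}=1$, the entry joining these indices is $\epsilon^2\alpha_i$.
- Otherwise the successive off-diagonal entries between them are $\epsilon,1,\dots,1,\pm\epsilon\alpha_i$.

Listing the indices $k_i$ first, we have

$$A_\epsilon=\begin{pmatrix}\epsilon^2A'&\epsilon B^T\\ \epsilon B&H\end{pmatrix}.$$

Here $H$ is a direct sum of adjacency matrices of paths, each with an even number of vertices. Each such matrix is invertible. Its inverse has zero diagonal, and the entry joining the two ends is $\pm1$. We can therefore choose the signs above so that $A'-B^TH^{-1}B=A$.

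If $Au=xu$, the vector $\tilde u=(u,-\epsilon H^{-1}Bu)$ satisfies $(A_\epsilon-\epsilon^2x)\tilde u=O(\epsilon^3)$. Exactly $d$ eigenvalues of $A_\epsilon$ tend to zero, and the eigenvalues of $A$ are simple. Thus these $d$ eigenvalues equal $\epsilon^2x+O(\epsilon^3)$ and are separated by gaps of order $\epsilon^2$. Their unit eigenvectors, with suitable signs, tend to the vectors $(u,0)$.

Let $\nu'$ be the spectral measure of $A_\epsilon$ at index $0$. If $y$ is a unit eigenvector, $\nu'$ gives mass $y(0)^2$ to its eigenvalue. The $k$-th orthonormal polynomial takes there the value $\pm y(k)/y(0)$, with a sign depending only on $k$.

Give $h$ its old values at the $d$ small eigenvalues and the value zero at the others. As $\epsilon\to0$, the masses of the small eigenvalues tend to the old masses, and $S^{\nu'}_{k_i}h$ tends there to the old $i$-th partial sum. The coefficients with $k\notin\{k_i\}$ tend to zero. Fix $\epsilon$ so small that (7) holds for $\nu'$ with the maximum over $k_1,\dots,k_{d-1}$, and the sum in (iv) is below $1/2$. An affine change of variable puts the atoms inside $(-1,1)$.

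*Smoothing.* By the Weierstrass theorem and a small Lagrange correction, $h$ extends to a polynomial bounded by $3/2$ on $I$. Let probability measures $\rho\,\omega$, with $\rho$ a positive polynomial, tend weakly to $\nu'$.

The orthonormal polynomials of degree at most $k_{d-1}$ converge uniformly on $I$, and the corresponding coefficients of $h$ converge. By Parseval's identity the remaining coefficients tend to zero. Only those up to the fixed degree of $h$ can be nonzero, so (iv) eventually holds.

Let $O$ be a sufficiently small neighborhood of the atoms at which the maximal partial sum exceeds $0.8L$. Eventually (ii) holds, and that maximum exceeds $0.8L$ throughout $O$. Finally subtract from $h$ its mean. This gives (i), and also (iii), since $0.8L-3/2>L/2$. ∎

## 5. PROOFS OF THE THEOREMS

### 5.1 The input law and the nonlinearity

We join the finite examples by a generalized Riesz product. Let $T_D$ be the Chebyshev polynomial of degree $D$. The $T_D$ are orthogonal with respect to $\omega$, they satisfy $T_k\circ T_D=T_{kD}$, and each map $T_D$ with $D\ge1$ preserves $\omega$.

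At stage $j$ we choose integers $D_j$ and $L_j\ge j^3+10$, together with objects $\rho_j,\nu_j,h_j,O_j$ from Lemma 5 for $L=L_j$. The degrees in that lemma are denoted by $k_{j,i}$, $i<d_j=2L_j^{6L_j}$. Let $s_j$ be the larger of $\deg h_j$ and $k_{j,d_j-1}$. Put

$$R_0=1,\qquad R_j=R_{j-1}\cdot(\rho_j\circ T_{D_j}).$$

We require

$$D_j>2\deg R_{j-1},\qquad D_{j+1}\ge4(s_j+1)D_j. \tag{8}$$

Earlier stages will impose only lower bounds on $D_j$. Within stage $j$, we may choose $D_j$ before or after applying Lemma 5.

The polynomial $\rho_{j+1}\circ T_{D_{j+1}}-1$ contains only Chebyshev polynomials of degree at least $D_{j+1}$. By (8), the measures $R_j\omega$ are probability measures and converge weakly to a measure $\mu$ satisfying

$$\int P\,d\mu=\int PR_j\,d\omega\qquad\text{if }\deg P\le D_{j+1}/2. \tag{9}$$

Similarly, $\deg R_{j-1}<D_j$ implies that $T_{D_j}$ has law $\nu_j$ under $R_j\omega$.

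Put $U_j=T_{D_j}^{-1}(O_j)$. The indicator of a relatively open subset of $I$ has polynomial minorants whose integrals with respect to $R_j\omega$ approach its measure. By (9), a large enough $D_{j+1}$ therefore ensures

$$\mu(U_j)>1-4/L_j .$$

In the same way it ensures that $\mu$ charges the $j$-th rational subinterval of $I$, so the support of $\mu$ is $I$. By the Borel–Cantelli lemma, $\mu$-almost every $x$ belongs to all but finitely many $U_j$. Since $\omega(U_j)<1/L_j$, the measure $\mu$ is singular.

Define

$$\gamma_j=\frac j{L_j},\qquad\phi=\sum_{j\ge1}\gamma_j\,h_j\circ T_{D_j}.$$

The series converges uniformly, so $\phi$ is continuous.

Let $q_k$ be the orthonormal polynomials of $\nu_j$, and let $1\le k\le s_j$. The Chebyshev expansion of $q_k\rho_j$ starts at degree $k$. Hence $q_k\circ T_{D_j}$ is orthogonal, under $R_j\omega$, to all polynomials of degree below $kD_j-\deg R_{j-1}$. By (8) and (9) it has unit norm in $L_2(\mu)$ and

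$$q_k\circ T_{D_j}\in\operatorname{span}\{p_n:(k-\tfrac12)D_j<n\le kD_j\}. \tag{10}$$

These ranges of degrees are disjoint for distinct pairs $(j,k)$. Since every $h_j$ has mean zero, for $kD_j\le N\le(k+\frac12)D_j$ we obtain

$$S_N\phi=\sum_{l<j}\gamma_l\,h_l\circ T_{D_l}+\gamma_j\,(S_k^{\nu_j}h_j)\circ T_{D_j}.$$

The first sum is bounded by $C_0=3\sum\gamma_l$. By Lemma 5(iii), every $x\in U_j$ has an index $1\le i<d_j$ such that

$$|S_N\phi(x)|\ge j/2-C_0\qquad\text{for }k_{j,i}D_j\le N\le(k_{j,i}+\tfrac12)D_j. \tag{11}$$

Thus the partial sums are unbounded $\mu$-almost everywhere. Convergence in $L_2(\mu)$ implies convergence at every atom, so $\mu$ has no atoms and $(\mu,\phi)$ is a singular pair. It remains to use the freedom left in the construction.

### 5.2 Proof of Theorem 1

Choose $D_j$ first, and put $V(k)=\max_{n\le kD_j}w(n)$. For $d=2L^{6L}$ we have $\log(dD_j)/\log\log(dD_j)\sim6L$ as $L\to\infty$. Hence $V(d)=o(L^2)$, and we can choose $L_j$ so large that

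$$9V(d_j)+1\le L_j^2/j^4 .$$

Apply Lemma 5 with this $V$ and $k_{j,i}=i$. By (10) and parts (i) and (iv) of that lemma,

$$\sum_nw(n)c_n(\phi)^2\le\sum_j\gamma_j^2\,(9V(d_j)+1)\le\sum_jj^{-2}<\infty,$$

where $V$ in the $j$-th term is the sequence chosen at stage $j$. Divergence follows from (11). ∎

### 5.3 Proof of Theorem 2

Take $L_j=j^3+10$, $k_{j,i}=i$ and $V=0$. This time choose $D_j$ after $\rho_j$ and $h_j$. The bounds

$$0<\kappa_j:=\prod_{l\le j}\min_I\rho_l\ \le\ R_j\ \le\ \prod_{l\le j}\max_I\rho_l=:M_j$$

do not depend on $D_j$. Require that $\psi(t)\ge M_j$ for all $t<2/D_j$.

Let $\omega(J)=t>0$. A symmetrized translate of the Fejér kernel gives a polynomial $P\ge0$ of degree at most $1/t$, with $P\ge1$ on $J$ and $\int P\,d\omega\le\pi^2t$. Let $j\ge0$ be the least index with $1/t\le D_{j+1}/2$, and put $M_0=1$. By (9), $\mu(J)\le\pi^2tM_j\le10t\psi(t)$. This proves (4).

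For $1\le i<d_j$, let $n_{j,i}$ be the first $n$ with $N(n)\ge iD_j$. By (3), if $D_j$ is large then $N(n_{j,i})\le(i+\frac12)D_j$ for all these $i$.

Write $n=n_{j,i}$, $N=N(n)$ and $\mathbf p=(p_0,\dots,p_N)^T$. For polynomials $P$ of degree at most $N$, (9) gives $\int P^2d\mu\ge\kappa_j\int P^2d\omega$. Comparison with Chebyshev polynomials yields

$$\max_I|\mathbf p|^2\le\Gamma:=(2N+1)/\kappa_j .$$

Let $G=n^{-1}\sum_t\mathbf p(X_t)\mathbf p(X_t)^T$, and let $\mathcal E_{j,i}$ be the event that $G$ is within $1/2$ of the identity in operator norm. Theorem 1 of Cohen, Davenport and Leviatan (2013) states that

$$P(\mathcal E_{j,i}^c)\le2(N+1)e^{-cn/\Gamma}$$

for an absolute constant $c>0$. By (3), we can take $D_j$ so large that

$$\sum_{1\le i<d_j}\big(2(N+1)e^{-cn/\Gamma}+\Gamma/n\big)\le2^{-j}. \tag{12}$$

On $\mathcal E_{j,i}$ the coefficient vector of $m_n-S_Nm$ equals

$$G^{-1}\frac1n\sum_{t=1}^n\big[(m-S_Nm)(X_t)+Z_t\big]\mathbf p(X_t).$$

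The vectors $(m-S_Nm)(X_t)\mathbf p(X_t)$ are independent and centered, with mean square norm at most $\Gamma\|m\|^2$. Together with Lemma 1 this gives

$$E\big\{\|m_n-S_Nm\|^2\,\mathbf 1_{\mathcal E_{j,i}}\big\}\le C\Gamma/n .$$

By (12), the Borel–Cantelli lemma and Fubini's theorem, for $\mu$-almost every $x$,

$$\max_{1\le i<d_j}|m_{n_{j,i}}(x)-S_{N(n_{j,i})}m(x)|\to0\quad\text{almost surely as }j\to\infty.$$

Now $S_Nm=g_0S_N\phi+\beta$, and the index $i$ in (11) depends only on $x$ and $j$. Hence $m_n$ blows up. ∎

### 5.4 Proof of Theorem 3

Take $L_j=j^3+10$, choose $D_j$, and put $\delta_j=2^{-j}/d_j$. Starting from $k_{j,1}=1$, choose sample sizes and degrees alternately.

Given $k_{j,i}$, pick $n_{j,i}\ge j$ so large that

$$\varepsilon_{n_{j,i},k}\le\delta_j\qquad\text{for all }k\le k_{j,i}D_j .$$

If $K_n/n\to0$, require also $(K_{n_{j,i}}+1)/n_{j,i}\le\delta_j^2$. If $i<d_j-1$, then pick $k_{j,i+1}>k_{j,i}$, with odd difference, such that

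$$(k_{j,i+1}-1)D_j>K_{n_{j,i}} .$$

Apply Lemma 5 with $V\equiv\delta_j^{-2}$. At the next stage require $D_{j+1}>2\max_iK_{n_{j,i}}$.

Write $n=n_{j,i}$ and $N=k_{j,i}D_j$. By (10), the coefficients of $\phi$ with indices in $(N,K_n]$ come only from coefficients $b_k$ of $h_j$ with $k\notin\{k_{j,l}\}_l$. By Lemma 5(iv), their squares sum to at most $\gamma_j^2\delta_j^2$. All weights satisfying (5) therefore obey

$$\Big\|\sum_k\lambda_{n,k}c_k(\phi)p_k-S_N\phi\Big\|^2\le\delta_j^2(\|\phi\|^2+\gamma_j^2). \tag{13}$$

The right side is summable over all pairs $(j,i)$. The differences in (13) thus tend to zero $\mu$-almost everywhere, and (a) follows from (11).

For (b), inequality (13) holds with $m$ in place of $\phi$, up to a constant factor. Whatever the weights are,

$$\Big\|\tilde m_n-\sum_k\lambda_{n,k}c_k(m)p_k\Big\|^2\le\sum_{k\le K_n}(\hat c_k-c_k(m))^2 .$$

By Lemma 1 the right side has expectation at most $C\delta_j^2$. Hence

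$$\sum_{j,i}E\|\tilde m_{n_{j,i}}-S_{k_{j,i}D_j}m\|^2<\infty .$$

Fubini's theorem and (11) show that $\tilde m_n$ blows up. ∎

## 6. COMMENTS AND CONCLUSIONS

Orthogonal polynomial series have no distribution-free analogue of Carleson's theorem, even for continuous functions. Unlike kernel estimates, the polynomial algorithms considered here can fail at almost every value of the input. Smoothing the partial sums does not remove the failure, nor does selecting the order of the series estimate from a prescribed growing range. Some smoothness of the nonlinearity does remove it for the expansion itself: by Jackson's theorem, a Hölder continuous function satisfies (1) for every law on $I$.

Our input laws are singular, so the results do not conflict with the Hermite series theorem of Krzyżak, Sąsiadek and Kégl, which assumes a density. We claim nothing about laws with densities, or about selection rules whose order has no nonrandom lower bound tending to infinity. The factor $\log\log N$ between the two bounds in Remark 4 also remains, and we have not determined whether either bound gives the exact order.
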